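\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\SO}{\mathrm{SO(3)}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ra}{\mathcal{R}_a}

\title{Synergistic Potential Functions on SO(3) from a Chord Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tong and Cheng gave five rules for choosing warping directions that turn one modified trace function $\tr(M(I-X))$ on $\SO$ into a centrally synergistic family, where $M$ is positive semidefinite of rank at least two. For three of the rules and the arcsine warping angle, they also computed or bounded the refined synergistic gap. This paper gives a short, self-contained proof of both results with the same constants. At an unwanted critical point, the decrease obtained by changing the warping direction is a quadratic form in the chord joining the two directions, and both results are read off from this form. The proof also shows that every gain below $1/\sqrt2$ can be used in the arcsine angle. Finally, we show that the fifth rule cannot be satisfied when $M$ has rank two and distinct eigenvalues, and we cover this case with four directions and the arcsine angle.
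\end{abstract}

\section{Introduction}

Spacecraft, aerial vehicles and manipulators must be able to recover from large attitude errors. However, the topology of $\SO$ prevents any continuous time-invariant feedback from making one attitude globally asymptotically stable \cite{Bhat}. In a gradient-based design, the obstruction appears as unwanted critical points of the potential function.

Synergistic hybrid control overcomes it by using several potential functions \cite{MT11,MT13}. At each unwanted critical point of one function, another function is lower by a definite gap, and the controller switches to it. The family is called central if all its members are minimized at the desired attitude. Non-central designs can be found in \cite{MT13,Lee}.

Central families are commonly obtained from a modified trace function $\tr(M(I-X))$ by angular warping, which was introduced in \cite{MT11} and developed in \cite{Casau}. Berkane and Tayebi \cite{BT} determined when warping about a single axis succeeds, and proposed an arcsine warping angle for which the gap is explicit. Six directions were used in \cite{BAT} when $M$ is a multiple of the identity. Tong and Cheng \cite{TC} then gave direction sets for five types of spectrum of $M$, including a square and a hexagon for a repeated largest eigenvalue. They showed that each function need only be compared with some of the others, and they estimated the resulting refined gap. Their related work \cite{TCsphere} treats warping on spheres, using a lower bound on the warping angle at the unwanted critical points. Another line of work makes the warping angle a state of the controller \cite{WT,TLWF}.

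To our knowledge, the only proof of the two theorems of \cite{TC} is the original one. For each pair of directions to be compared, it computes the angle and the unit axis of a composite rotation. It then uses a determinant for the six-direction set, solves for the warping angle along each continuum of critical points, and treats the hexagon through an auxiliary minimax problem solved with computer algebra. It also imports three lemmas from \cite{BT}.

This paper makes three contributions. First, we prove both theorems without any of these steps. We never separate the composite rotation into an axis and an angle. The vector part of its quaternion is linear in the chord between the two directions, so the problem reduces to the chords of an octahedron, a square and a hexagon. Only standard facts about unit quaternions and quadratic forms are assumed. Second, a triangle inequality replaces the gain lemma of \cite{BT} and allows every gain below $1/\sqrt2$. Third, we settle the case in which $M$ has rank two and distinct eigenvalues. It is listed in \cite{TC}, but no direction meets the condition imposed there.

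Section~\ref{sec:pre} fixes the setting and Section~\ref{sec:main} states the results. Section~\ref{sec:ex} evaluates them on two examples, and Section~\ref{sec:con} concludes. The Appendix contains all the proofs.

\section{Preliminaries and Problem Statement}\label{sec:pre}

\subsection{Notation}

The unit sphere of $\mathbb R^{n+1}$ is $\mathbb S^n$, and $\Ra(\vartheta,u)$ is the rotation by the angle $\vartheta$ about $u\in\mathbb S^2$. A quaternion is written $x=x_0+\mathbf x$, with scalar part $x_0\in\mathbb R$ and vector part $\mathbf x\in\mathbb R^3$. Vectors multiply by the rule $pq=-p^\top q+p\times q$. A unit quaternion $x\in\mathbb S^3$ represents the rotation
\begin{equation}\label{eq:cover}
\mathcal R(x)=I+2x_0\mathbf x^\wedge+2(\mathbf x\mathbf x^\top-|\mathbf x|^2I),
\end{equation}
where $\mathbf x^\wedge p=\mathbf x\times p$. The map $\mathcal R:\mathbb S^3\to\SO$ is a surjective homomorphism with kernel $\{\pm1\}$ and a local diffeomorphism. It sends $e^{\phi u}=\cos\phi+u\sin\phi$ to $\Ra(2\phi,u)$. In particular, $\mathcal R(v)=\Ra(\pi,v)$ for $v\in\mathbb S^2$.

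\subsection{Synergistic potential functions on $\SO$}

A \emph{potential function} is a continuously differentiable function on $\SO$ that vanishes at $I$ and is positive elsewhere. Throughout, $M\in\mathbb R^{3\times3}$ is symmetric and positive semidefinite with rank at least two, so that $G=\tr(M)I-M$ is positive definite. The \emph{modified trace function} is
\[
\Psi_M(X)=\tr(M(I-X)).
\]
Let $\cE(M)$ be the set of unit eigenvectors of $M$, and let $(v_1,v_2,v_3)$ be an orthonormal eigenbasis with $Mv_i=\lambda_iv_i$. Then $Gv_i=g_iv_i$ with $g_i=\tr(M)-\lambda_i$. We put
\[
\Lambda=\max_i g_i,\qquad \xi=\min_i g_i/\Lambda .
\]
For $v\in\cE(M)$ with $Gv=gv$, define a quadratic form in $p\in\mathbb R^3$ by
\begin{equation}\label{eq:Delta}
\Delta(v,p)=g|p|^2-(v\times p)^\top G(v\times p).
\end{equation}
In the coordinates $p_i=v_i^\top p$, and for $\{i,j,l\}=\{1,2,3\}$, it reads
\begin{equation}\label{eq:diag}
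\Delta(\pm v_i,p)=g_ip_i^2+(g_i-g_l)p_j^2+(g_i-g_j)p_l^2 .
\end{equation}
For $|p|=1$, this is the function $\Delta$ that is given case by case in \cite{BT,TC}.

Given a finite set of directions $\cU\subset\mathbb S^2$ and an angle function $\theta$ on $\SO$, the warped family is
\[
V(X,u)=\Psi_M(\cT(X,u)),\qquad \cT(X,u)=X\Ra(\theta(X),u),\qquad u\in\cU .
\]
The next definition collects the assumptions on $\theta$ made in \cite{TC}.

\begin{defn}
The angle $\theta:\SO\to[0,\pi)$ is \emph{admissible} for $\cU$ if it is a potential function and, for each $u\in\cU$, the map $\cT(\cdot,u)$ has an everywhere nonsingular differential and sends only $I$ to $I$.
\end{defn}

\begin{defn}[\cite{MT13,TC}]
Let $\cC_u$ be the set of \emph{unwanted critical points} of $V(\cdot,u)$, that is, those other than $I$. Given nonempty comparison sets $\cU_u\subseteq\cU$, the \emph{refined synergistic gap} and its worst value are
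\[
\pi_V(X,u)=V(X,u)-\min_{w\in\cU_u}V(X,w),\qquad
\bar\delta_u=\inf_{Y\in\cC_u}\pi_V(Y,u).
\]
The family is \emph{centrally synergistic} if its members are potential functions and, for some choice of comparison sets, $\bar\delta_u>0$ for all $u\in\cU$.
\end{defn}

Enlarging $\cU_u$ cannot decrease $\pi_V$, so this agrees with the usual definition, in which $\cU_u=\cU$.

\subsection{Problem statement}

Measurements of known unit vectors $a_i$, with weights $\rho_i>0$, lead to $M=\sum_i\rho_ia_ia_i^\top$. This matrix has rank at least two as soon as two of the vectors are not collinear. Given $M$, the task is to choose $\cU$ and $\cU_u$ so that $\bar\delta_u>0$, and to bound $\bar\delta_u$ explicitly from below. The bound is needed because the switching threshold of the hybrid tracking controller in \cite{TC} must lie in $(0,\bar\delta_u)$.

\section{Main Result}\label{sec:main}

\subsection{Construction of synergistic potential functions}

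All comparisons between members of the family will come from the identity \eqref{eq:chord} below.

\begin{lem}[Chord identity]\label{lem:chord}
Let $\theta$ be admissible for $\cU$, and let $u\in\cU$.
\begin{enumerate}[1)]
\item The function $V(\cdot,u)$ is a potential function, and $\cC_u$ is compact. Moreover, $Y\in\cC_u$ if and only if $\cT(Y,u)=\Ra(\pi,v)$ for some $v\in\cE(M)$. We then say that $Y$ \emph{lies over} $v$.
\item Let $Y\in\cC_u$ lie over $v$, where $Gv=gv$. Put $s=\sin(\theta(Y)/2)$ and $c=\cos(\theta(Y)/2)$. Then $s,c>0$ and
\begin{equation}\label{eq:value}
\Psi_M(Y)=2g-2s^2\Delta(v,u).
\end{equation}
For each $w\in\cU$, with the chord $d=w-u$,
\begin{equation}\label{eq:chord}
V(Y,u)-V(Y,w)=2s^2\Delta(v,r_w),\qquad r_w=c\,d+s\,d\times u .
\end{equation}
\end{enumerate}
\end{lem}

We keep the symbols $v,g,s,c,d,r_w$ for the rest of the paper. By \eqref{eq:chord},
\begin{equation}\label{eq:D}
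\pi_V(Y,u)=2s^2D,\qquad\text{where}\quad D=\max_{w\in\cU_u}\Delta(v,r_w).
\end{equation}
The first theorem is the direction selection theorem of \cite[Section 3.1]{TC}.

\begin{thm}\label{thm:dir}
Let $\cU$ and $\cU_u$ be chosen by one of the following rules.
\begin{enumerate}[1)]
\item For $\lambda_1=\lambda_2=\lambda_3>0$, take the octahedron $\cU=\{\pm v_1,\pm v_2,\pm v_3\}$ and $\cU_u=\{w\in\cU:w^\top u=0\}$.
\item For $\lambda_1=\lambda_2>\lambda_3>0$, take the square $\cU=\{\pm v_1,\pm v_2\}$ and $\cU_u=\{w\in\cU:w^\top u=0\}$.
\item For $\lambda_1=\lambda_2>\lambda_3\ge0$, take the hexagon $\cU=\{v_1\cos\frac{n\pi}3+v_2\sin\frac{n\pi}3:n\in\mathbb Z\}$ and $\cU_u=\{-u\}\cup\{w\in\cU:w^\top u=\frac12\}$.
\item For $0<\lambda_1=\lambda_2<\lambda_3$, take $\cU=\{\pm u\}$ and $\cU_{\pm u}=\{\mp u\}$, where $0<1-(u^\top v_3)^2<g_3/g_2$.
\item For $0\le\lambda_1<\lambda_2<\lambda_3$, take $\cU=\{\pm u\}$ and $\cU_{\pm u}=\{\mp u\}$, where $\Delta(v_2,u)>0$ and $\Delta(v_3,u)>0$.
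\end{enumerate}
If $\theta$ is admissible for $\cU$, then $D>0$ at every unwanted critical point and $\bar\delta_u>0$ for every $u\in\cU$. In particular, $V$ is centrally synergistic.
\end{thm}

\begin{rem}
In \cite{TC}, the conclusion $D>0$ is written with the unit axis of $\Ra(\theta(Y),-u)\Ra(\theta(Y),w)$ in place of $r_w$. By \eqref{eq:z} below, that axis is $\pm r_w/|r_w|$. The two statements are equivalent because $\Delta(v,\cdot)$ is a quadratic form.
\end{rem}

For explicit values of the gap, we use the arcsine angle of \cite{BT},
\begin{equation}\label{eq:angle}
\theta(X)=2\arcsin\frac{k\,\Psi_M(X)}{2\Lambda},\qquad 0<k<\frac1{\sqrt2}.
\end{equation}
Let $a$ and $b$ be the positive solutions of $a=k\xi(1-a^2)$ and $b=k(1-(1-\xi)b^2)$, namely
\[
a=\frac{2k\xi}{1+\sqrt{1+4k^2\xi^2}},\qquad b=\frac{2k}{1+\sqrt{1+4k^2(1-\xi)}} .
\]
The next lemma gives one estimate that is valid at all unwanted critical points.

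\begin{lem}\label{lem:angle}
The angle \eqref{eq:angle} is admissible for every $\cU$. For each $u\in\cU$ and each $v\in\cE(M)$, some $Y\in\cC_u$ lies over $v$. At every such point, $s\le k$ and
\begin{gather}
\Lambda s=k\bigl(g-s^2\Delta(v,u)\bigr),\label{eq:fixed}\\
sc\ge a\sqrt{1-a^2}.\label{eq:sc}
\end{gather}
Equality holds in \eqref{eq:sc} if $v=u$ and $g=\xi\Lambda$.
\end{lem}

The second theorem is the gap theorem of \cite[Section 3.1]{TC}.

\begin{thm}\label{thm:gap}
Let $\theta$ be given by \eqref{eq:angle}. Under rules (1), (2) and (3) of Theorem~\ref{thm:dir}, respectively, every $u\in\cU$ satisfies
\begin{align}
\bar\delta_u&=\Lambda\min\bigl\{k^2,\ 2a^2(1-a^2)\bigr\},\label{eq:gap1}\\
\bar\delta_u&=2\Lambda\min\bigl\{b^2\bigl(1+(1-2\xi)(1-b^2)\bigr),\ a^2(1-a^2)(2\xi-1)\bigr\},\label{eq:gap2}\\
\bar\delta_u&\ge\Lambda\min\bigl\{B,\ 2a^2(1-a^2)(\xi-\tfrac14)\bigr\},\label{eq:gap3}
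\end{align}
where $B=\max\bigl\{\tfrac12b^2\bigl(3+(1-4\xi)(1-b^2)\bigr),\ 8b^2(1-b^2)(1-\xi)\bigr\}$.
\end{thm}

\begin{rem}
The constants $\Xi_1$ and $\Xi_{22}$ of \cite{TC} are both $a$, and $\Xi_{21}$ is $b$. Following \cite{BT}, the gain there must satisfy $k<(6-\max\{1,4\xi^2\})^{-1/2}$. The range in \eqref{eq:angle} is the same when $\xi=1$ and is larger otherwise.
\end{rem}

\begin{rem}
Several ingredients of the proofs are known. The quaternion form of $\Psi_M$ is classical; see, e.g., \cite[Lemma 2]{BATobs}. Equations \eqref{eq:value}, \eqref{eq:fixed} and \eqref{eq:basic}, and the two-direction rules, come from \cite{BT}. A multiple of $r_w$ appears in \cite{TC} as the numerator of the unit axis. The bounds by $45^\circ$ and $30^\circ$, and the idea of comparing the octahedral gap with its two endpoint values, also appear there. The saving here comes from working with the chord itself. The normalizing factors never arise, and the length of the chord supplies the weight needed for the gap, so one calculation serves both theorems.
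\end{rem}

\subsection{Application to two vector measurements}

Two noncollinear measurements give a matrix $M$ of rank two. Its eigenvalues are distinct unless the vectors are orthogonal and equally weighted. This case falls under rule (5), which is then true but vacuous. In \cite{BT} it is avoided by adding the cross product as a third measurement, which changes $M$. The chord identity lets us keep $M$, by using a square whose sides are parallel to eigenvectors.

\begin{prop}\label{prop:two}
Let $0\le\lambda_1<\lambda_2<\lambda_3$.
\begin{enumerate}[1)]
\item If $\lambda_1=0$, then no $u\in\mathbb S^2$ satisfies the condition in rule (5).
\item Let $\cU=\{(\pm v_2\pm v_3)/\sqrt2\}$, with independent signs, and let $\cU_u=\{w\in\cU:w^\top u=0\}$. With the angle \eqref{eq:angle}, every $u\in\cU$ satisfies
\[
\bar\delta_u\ge4\Lambda a^2(1-a^2)\min\{\tfrac23\xi,\ 1-\xi\}>0 .
\]
\end{enumerate}
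\end{prop}

\begin{rem}
Rules (1), (3) and (4) can always be satisfied, and they cover every $M$ with a repeated eigenvalue. With Lemma~\ref{lem:angle} and Proposition~\ref{prop:two}, every positive semidefinite $M$ of rank at least two therefore generates a centrally synergistic family with at most six members.
\end{rem}

\section{Examples}\label{sec:ex}

Consider first the matrix $M=\diag(0.2,0.4,0.4)$ used in \cite{TC}, for which $\Lambda=0.8$ and $\xi=0.75$. For the square and $k=0.465$, formula \eqref{eq:gap2} gives $\bar\delta_u\approx0.0712$, the value reported there. The earlier gain limit for this matrix is about $0.516$. The gain $k=0.7$ is now allowed, and it gives $a=3/7$ and $\bar\delta_u\approx0.120$.

Next, take two unit vectors $60^\circ$ apart, each with weight $1/2$. The eigenvalues of $M$ are $0$, $1/4$ and $3/4$, so $\Lambda=1$ and $\xi=1/4$. None of the five rules produces a family. The square of Proposition~\ref{prop:two} with $k=0.7$ gives $\bar\delta_u>0.018$.

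\section{Conclusion}\label{sec:con}

At an unwanted critical point, the difference between two warped trace functions is a quadratic form in the chord between their directions. This identity and one lower bound on the warping angle yield the selection rules and gap formulas of \cite{TC}. They also give a four-direction family for a matrix of rank two with distinct eigenvalues. The bounds in \eqref{eq:gap3} and Proposition~\ref{prop:two} are not claimed to be sharp, and we have not optimized the direction sets.

\appendix
\section*{Appendix}

Multiplying $M$ by a positive constant multiplies $\Psi_M$, $\Delta$, $\pi_V$ and $\Lambda$ by that constant. It changes neither the hypotheses nor the angle \eqref{eq:angle}. We therefore assume $\Lambda=1$ in all the proofs. For a quaternion $x$, we write $P(x)=\mathbf x^\top G\mathbf x$. This is the quadratic form on $\mathbb R^4$ with matrix $\hat G=\diag(0,G)$, whose eigenvalues lie in $[0,1]$.

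\section{Proof of Lemma \ref{lem:chord}}

Since $\tr(M\mathbf x^\wedge)=0$, formula \eqref{eq:cover} gives $\Psi_M(\mathcal R(x))=2P(x)$. Hence $\Psi_M$ is a potential function. The critical points of $P$ on $\mathbb S^3$ are the unit eigenvectors of $\hat G$, namely $\pm1$ and the points of the compact set $\cE(M)$. Item (1) now follows from admissibility and the chain rule.

In item (2), $Y\ne I$ gives $0<\theta(Y)<\pi$, so $s,c>0$. For any $z\in\mathbb S^3$, the vector part of $vz$ is $z_0v+v\times\mathbf z$. Its second term is orthogonal to $Gv=gv$, so
\begin{equation}\label{eq:basic}
P(vz)=gz_0^2+P(v\times\mathbf z)=g-\Delta(v,\mathbf z).
\end{equation}
The point $Y$ is represented by $v(c-su)$, so the choice $z=c-su$ gives \eqref{eq:value}. The point $\cT(Y,w)$ is represented by $vz$ with
\begin{equation}\label{eq:z}
z=(c-su)(c+sw)=1+s(c-su)d,\qquad\text{so that}\quad\mathbf z=s\,r_w .
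\end{equation}
As $V(Y,u)=2P(v)=2g$, this choice gives \eqref{eq:chord}. \qed

\section{Proof of Theorem \ref{thm:dir}}

Fix $u\in\cU$ and $Y\in\cC_u$ lying over $v$. It suffices to prove $D>0$. Indeed, by \eqref{eq:D} the continuous function $\pi_V(\cdot,u)$ is then positive on the compact set $\cC_u$.

\medskip\noindent\textbf{Case 1} (the octahedron).
Here $G=I$, so $\Delta(v,p)=(v^\top p)^2$. We have $r_w=-cu+(cw+s\,w\times u)$, and $w\mapsto cw+s\,w\times u$ is a rotation of the plane $u^\perp$. The four vectors $r_w$ are therefore $-cu\pm f_1$ and $-cu\pm f_2$, where $(f_1,f_2)$ is an orthonormal basis of $u^\perp$ that depends only on $u$ and $s$. With $\alpha=|v^\top u|$,
\begin{equation}\label{eq:oct}
\sqrt D=c\alpha+\max_{i=1,2}|v^\top f_i|\ \ge\ c\alpha+\sqrt{(1-\alpha^2)/2}\ >0 .
\end{equation}

\medskip\noindent\textbf{Case 2} (the square and the hexagon).
Here $(g_1,g_2,g_3)=(\xi,\xi,1)$ with $\xi=\frac12+\frac{\lambda_3}{2\lambda_1}<1$. The chord $d$ lies in the plane $v_3^\perp$, while $d\times u$ is parallel to $v_3$. Thus \eqref{eq:Delta} gives
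\begin{equation}\label{eq:plane}
\Delta(v,r_w)=
\begin{cases}
(1-\xi)c^2|d|^2+s^2|d\times u|^2, & v=\pm v_3,\\[2pt]
c^2|d|^2\bigl(\xi-\sin^2\angle(v,d)\bigr), & v\perp v_3 .
\end{cases}
\end{equation}
The first expression is positive for every chord. For the second, take orthonormal coordinates in the plane with $u=(1,0)$.

The chords of the square are $(-1,\pm1)$. They span perpendicular lines, one of which is within $45^\circ$ of $v$, and they have $|d|^2=2$. The chords of the hexagon are $(-2,0)$ and $(-\frac12,\pm\frac{\sqrt3}2)$. They span three lines $60^\circ$ apart, one of which is within $30^\circ$ of $v$, and they have $|d|^2\ge1$. Hence, for $v\perp v_3$,
\begin{equation}\label{eq:poly}
D\ge c^2(2\xi-1)>0\quad\text{(square)},\qquad
D\ge c^2(\xi-\tfrac14)>0\quad\text{(hexagon)}.
\end{equation}

\medskip\noindent\textbf{Case 3} (two opposite directions).
Here $1=g_1\ge g_2>g_3$ and $r_w=-2cu$, so $D=4c^2\Delta(v,u)$. If $g<1$, this is positive by hypothesis; for rule (4), note that $\Delta(v_3,u)=g_3-g_2(1-u_3^2)$. If $g=1$, we may choose the eigenbasis so that $v=v_1$. Then \eqref{eq:diag} gives $\Delta(v,u)\ge u_1^2+(1-g_3)u_2^2$, which is positive unless $u=\pm v_3$. Rule (4) excludes $u=\pm v_3$ explicitly, and rule (5) excludes it because $\Delta(v_2,v_3)=g_2-1<0$. \qed

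\section{Proof of Lemma \ref{lem:angle}}

On $\mathbb S^3$, the half angle is $\phi=\arcsin(kP(x))$ and the warping map is $x\mapsto xe^{\phi u}$. Since $0\le P\le1$, the angle $\theta$ is a potential function with values in $[0,\pi/2)$, and $s\le k$.

Along a unit-speed curve $x(t)$ in $\mathbb S^3$ we have $\dot x^\top x=0$, so $|\dot P|=|\dot x^\top(2\hat G-I)x|\le1$. Hence $|\dot\phi|\le k/\sqrt{1-k^2}<1$, and
\[
\Bigl|\frac{\mathrm d}{\mathrm dt}\bigl(xe^{\phi u}\bigr)\Bigr|=|\dot x+\dot\phi\,xu|\ge1-|\dot\phi|>0 .
\]
The differential is thus nonsingular. If $xe^{\phi u}=\pm1$, then $\sin\phi=kP(e^{-\phi u})\le k\sin^2\phi$, which forces $\phi=0$ and $x=\pm1$. This proves admissibility.

Given $u$ and $v$, the function $t\mapsto\sin t-kP(ve^{-tu})$ is negative at $0$ and positive at $\pi/2$. At a zero $t$ in between, the point $Y=\mathcal R(ve^{-tu})$ has $\theta(Y)=2t$, so it lies over $v$.

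Finally, \eqref{eq:fixed} follows from \eqref{eq:value} and \eqref{eq:angle}. Since $\Delta(v,u)\le g$, it implies $s\ge kg(1-s^2)\ge k\xi(1-s^2)$, that is, $s\ge a$. Equality holds if $v=u$ and $g=\xi$. This gives \eqref{eq:sc}, because $t\sqrt{1-t^2}$ increases on $[0,1/\sqrt2]$. \qed

\section{Proof of Theorem \ref{thm:gap}}

By \eqref{eq:D}, $\bar\delta_u$ is the minimum of $2s^2D$ over $\cC_u$. By Lemma~\ref{lem:angle}, every $v\in\cE(M)$ occurs in this minimum.

\medskip\noindent\textbf{Case 1} (the octahedron).
Equation \eqref{eq:fixed} gives $s=k(1-s^2\alpha^2)\ge k(1-\alpha^2/2)\ge k\sqrt{1-\alpha^2}$. Combining this with \eqref{eq:oct}, \eqref{eq:sc} and $\alpha\ge\alpha^2$, we obtain
\[
s\sqrt D\ \ge\ \alpha^2\,a\sqrt{1-a^2}+(1-\alpha^2)\frac k{\sqrt2}\ \ge\ \min\Bigl\{a\sqrt{1-a^2},\ \frac k{\sqrt2}\Bigr\}.
\]
The first value in the minimum is attained at $v=u$. For all $v\perp u$ we have $s=k$, and hence the same basis $(f_1,f_2)$. The second value is therefore attained at $v=(f_1+f_2)/\sqrt2$. This proves \eqref{eq:gap1}.

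\medskip\noindent\textbf{Case 2} (the square and the hexagon).
For $v=\pm v_3$ we have $\Delta(v,u)=1-\xi$, so $s=b$ by \eqref{eq:fixed}. The pair $(|d|^2,|d\times u|^2)$ equals $(2,1)$ for the square, and $(1,\frac34)$ or $(4,0)$ for the hexagon. By \eqref{eq:plane}, the corresponding values of $\Delta(v,r_w)$ are
\[
1+(1-2\xi)c^2,\qquad \tfrac14\bigl(3+(1-4\xi)c^2\bigr),\qquad 4(1-\xi)c^2,
\]
where $c^2=1-b^2$. Multiplying by $2b^2$ gives the first terms of \eqref{eq:gap2} and \eqref{eq:gap3} exactly.

For $v\perp v_3$, inequalities \eqref{eq:poly} and \eqref{eq:sc} bound $2s^2D$ from below by the second terms. For the square, both inequalities are equalities at $v=u$. This proves \eqref{eq:gap2} and \eqref{eq:gap3}. \qed

\section{Proof of Proposition \ref{prop:two}}

Here $1=g_1>g_2>g_3=\xi$. By \eqref{eq:diag},
\[
\Delta(v_2,u)+\Delta(v_3,u)=(g_2+g_3-g_1)(u_2^2+u_3^2)=2\lambda_1(u_2^2+u_3^2).
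\]
The two terms cannot both be positive if $\lambda_1=0$, which proves item (1).

In item (2), the two chords from $u$ are $\pm\sqrt2\,v_j$ with $j=2,3$, and the corresponding vectors are $r_w=\pm\sqrt2\,c\,v_j\pm s\,v_1$. The signs do not affect \eqref{eq:diag}. The choice $j=2$ gives $D\ge2(1-\xi)c^2$ for $v=\pm v_1$, and $D\ge2\xi c^2$ for $v=\pm v_2$.

For $v=\pm v_3$, the choice $j=3$ gives $D\ge2\xi c^2-s^2$. In this case $\Delta(v,u)=\xi-\frac12$, so \eqref{eq:fixed} reads $s=k(\xi c^2+s^2/2)$. Multiplying by $s$ and using $ks<\frac12$ yields $s^2\le\frac23\xi c^2$, and hence $D\ge\frac43\xi c^2$.

Thus $D\ge2c^2\min\{\frac23\xi,1-\xi\}$ at every unwanted critical point. The claim follows from \eqref{eq:D} and \eqref{eq:sc}. \qed

\end{document}
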